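# Promptness under Linear Fairness Bounds in Disjunctive Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study disjunctive guarded protocols under a scheduler whose global fairness bound is a prescribed function of the number $n$ of processes. We show that the least bound under which a specification fails, divided by $n$, tends to a limit, the *critical slope*. For LTL\X this limit is rational or infinite, and it is computable. For Prompt-LTL\X it can be irrational, and comparing it with any fixed rational $\lambda>1$ is undecidable. Under the bound $2n-1$, for instance, parameterized model checking is decidable for LTL\X and undecidable for Prompt-LTL\X. For Prompt-LTL\X we classify all bounds $\lfloor\lambda n\rfloor+c$ with rational $\lambda\ge1$ and integer $c$. The bound $n$, which means round-robin scheduling, gives a PSPACE-complete problem. The bounds $n+c$ with $c<0$ are vacuous, and all others give undecidable problems. The bound $n+1$ does so even for safety properties.

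## 1 Introduction

Parameterized model checking asks whether a concurrent system is correct for every number of processes. The problem is undecidable in general [16], but guarded protocols admit cutoffs that reduce it to a system of fixed size [7], also under fairness assumptions [2]. For disjunctive guards, many questions depend only on which local states are occupied [6].

Jacobs, Sakr and Zimmermann [10] extended this theory to Prompt-LTL [12], in which eventualities can be required to occur within a bound. They assume *bounded fairness* (cf. [1]), meaning that no process waits more than $b$ steps, and show that several cutoffs for LTL\X carry over to Prompt-LTL\X. Their notion of correctness quantifies over all $b$, and their constructions are free to increase $b$.

An actual scheduler comes with one bound, which necessarily grows with the number $n$ of processes. This raises a question that, to our knowledge, has not been considered:

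> What is the least fairness bound $\sigma(n)$ under which a protocol fails, and can we decide correctness when the bound is a prescribed function of $n$?

The question differs from the one left open in [10], which concerns all bounds at once. Round-robin executions of parameterized programs have been analyzed for a bounded number of rounds [13]. Populations steered by a controller have been studied in [3], and with constant capacities on their transitions in [4, 9]. In our setting the number of rounds is unbounded, and all processes share one budget of steps that depends on $n$.

**Motivating Example.** A watchdog makes $t\ge1$ moves and may then raise an alarm if some client has not moved yet. An alarm needs $t+1$ moves of the watchdog and $n$ moves of the clients within the first $b+1$ steps. The specification $\mathbf G\neg\mathit{alarm}$ therefore has $\sigma(n)=n+t$. If all bounds are admitted, the protocol is simply incorrect. Yet it is correct under every scheduler with a bound below $n+t$.

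**Contributions.** For disjunctive systems, we show that $\sigma(n)/n$ converges to a critical slope $\lambda^*\in[1,\infty]$, and we establish the results in Table 1.

*Table 1: Disjunctive systems with a prescribed bound ($\lambda>1$ rational, $c$ an integer).*

| | LTL\X | Prompt-LTL\X |
|---|---|---|
| $b=n$ | PSPACE-complete | PSPACE-complete |
| $b=n+c$, $c\ge1$ | undecidable | undecidable |
| $b=\lfloor\lambda n\rfloor+c$, $c<0$ | decidable | undecidable |
| $b=\lfloor\lambda n\rfloor+c$, $c\ge0$ | decidable if $\lambda^*\ne\lambda$, otherwise open | undecidable |
| critical slope $\lambda^*$ | rational or $\infty$, computable | can be irrational; "$\lambda^*<\lambda$" is undecidable |

The two logics differ for the following reason. Fairness only puts upper bounds on delays. In a counterexample to an LTL\X formula, the controlling process can repeat a loop cheaply and serve the other processes in batches. This reduces the slope to finitely many linear programs. A counterexample to a prompt formula can be required to linger in certain states, and then every process has to catch up. Promptness thus creates barriers, and between two barriers the fairness bound imposes a linear inequality on the population.

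## 2 Prompt-LTL\X and Colorings

Formulas of Prompt-LTL\X are built from atomic propositions and their negations with $\wedge,\vee,\mathbf U,\mathbf R$ and $\mathbf F_{\mathbf p}$. They are evaluated on a word $w$, at a position $i$, with a bound $k$. We have $(w,i,k)\models\mathbf F_{\mathbf p}\psi$ iff $(w,j,k)\models\psi$ for some $j$ with $i\le j\le i+k$. The other operators have their LTL meaning. The fragment without $\mathbf F_{\mathbf p}$ is LTL\X, which is insensitive to finite repetition of letters.

A *coloring* of $w$ adds a fresh proposition, the color, whose value changes infinitely often. Its *blocks* are the maximal intervals of constant color. We use the alternating-color technique of Kupferman, Piterman and Vardi, whose translation introduces no next operator.

**Lemma 1 ([12]).** *From a Prompt-LTL\X formula $\varphi$ one can construct an LTL\X formula $\varphi^c$ with linearly many subformulas such that, for every coloring $w'$ of $w$ and every $k\ge1$:*

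1. *If $(w,0,k)\models\varphi$ and all blocks have length at least $k$, then $w'\models\varphi^c$.*
2. *If $w'\models\varphi^c$ and all blocks have length at most $k$, then $(w,0,2k)\models\varphi$.*

**Corollary 1.** *Let $v$ arise from $w$ by finite repetition of letters, and let $k\ge1$. If $(w,0,2k)\not\models\varphi$, then $(v,0,k)\not\models\varphi$.*

*Proof.* Color $w$ with blocks of length $k$. This coloring violates $\varphi^c$. So does the induced coloring of $v$, whose blocks have length at least $k$. ∎

## 3 Guarded Protocols and the Critical Slope

### 3.1 System Model

**Processes.** We use the disjunctive systems $A\|B^n$ of [7, 10]. They consist of a process $A$ and $n$ copies $B_1,\dots,B_n$ of a template $B$. The templates have disjoint finite state sets $Q_A,Q_B$, initial states, and transitions $(q,G,q')$ with a guard $G\subseteq Q_A\cup Q_B$. In one *step*, one process takes a transition. This requires another process, the *witness*, to be in a state of $G$. A transition is *unguarded* if $G=Q_A\cup Q_B$. As in [2], paths record which process moves in each step.

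**Fairness.** A run is *$b$-fair* if it is infinite and every process moves in every window of $b+1$ consecutive steps. This is global bounded fairness in the sense of [10]. Equivalently, every process waits at most $b$ steps before its first move and after each move. There are no $b$-fair runs for $b<n$.

For $b\ge n$, a *phase* consists of one step each of $B_1,\dots,B_n$ in this order, at most $b-n$ further steps of $B$-processes, and one step of $A$. Every run made of phases is $b$-fair.

**Specifications.** A specification $\varphi$ refers to the states of the *observed* processes $A,B_1,\dots,B_h$, and we always assume $n\ge\max(h,1)$. We write $A\|_bB^n\models\varphi$ if there is a $k$ such that $(x,0,k)\models\varphi$ for all $b$-fair runs $x$.

The *trace* of a run lists the states of the observed processes just before each step of an observed process. The word on which $\varphi$ is evaluated arises from the trace by repeating letters.

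### 3.2 Prescribed Fairness Bounds

Let $\sigma(n)$ be the least $b$ with $A\|_bB^n\not\models\varphi$, or $\infty$ if there is none. Then $\sigma(n)\ge n$, and $\varphi$ fails under every bound $b\ge\sigma(n)$.

For a fixed function $\beta:\mathbb N\to\mathbb Z$, the problem $\mathrm{PMCP}(\beta)$ asks, given $A$, $B$ and $\varphi$, whether $A\|_{\beta(n)}B^n\models\varphi$ for all $n$.

**Theorem 1 (Critical Slope).** *For every disjunctive system and Prompt-LTL\X specification, $\sigma(n)/n$ converges to $\lambda^*:=\inf_n\sigma(n)/n\in[1,\infty]$.*

The theorem follows from the next lemma, which gives $\limsup_N\sigma(N)/N\le\sigma(n)/n$ for every $n$. The proof is the usual copying construction [2, 10], with an exact count of waiting times.

**Lemma 2 (Monotonicity Lemma).** *If $N\ge n$, then $\sigma(N)\le\lceil N/n\rceil\,\sigma(n)$.*

*Proof.* Let $r=\lceil N/n\rceil$ and $b=\sigma(n)<\infty$, and take a $b$-fair run. Give each $B_i$ at most $r-1$ copies, so that there are $N$ $B$-processes in total. The copies repeat each step of $B_i$ immediately, in a fixed order and with the same witness.

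Process $A$ now waits at most $rb$ steps. A wait of $g$ steps of $B_i$ becomes, for $B_i$ and each of its copies, a wait of at most $rg+r-1$ steps. This is less than $rb$ if $g<b$. If $g=b$, one of the $g$ steps belongs to $A$ and is not copied, so the wait is at most $rb$.

By Corollary 1, a violation with bound $2k$ becomes a violation with bound $k$. ∎

**Corollary 2.** *Let $\beta(n)<\lambda n$ for all $n\ge1$, and $\limsup\beta(n)/n=\lambda$. An instance of $\mathrm{PMCP}(\beta)$ is positive iff $\lambda^*\ge\lambda$.*

*Proof.* If $\lambda^*\ge\lambda$, then $\sigma(n)\ge\lambda n>\beta(n)$ for all $n$. Otherwise, Theorem 1 gives $\sigma(n)\le\beta(n)$ for some large $n$. ∎

## 4 The Critical Slope for LTL\X

**Theorem 2 (Rational Slopes).** *For specifications in LTL\X, the critical slope is rational or infinite, and it can be computed from $A$, $B$ and $\varphi$. Every rational number $\lambda\ge1$ occurs.*

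We associate linear programs with certain finite paths, called plans. A bounding lemma extracts a plan of bounded shape from a counterexample, and a realization lemma turns plans back into counterexamples.

### 4.1 Plans

Let $m=|Q_B|$, and let $\mathcal N$ be a Büchi automaton for $\neg\varphi$ [17]. In this section, paths carry a run of $\mathcal N$ on their trace. The *leader state* consists of the states of the observed processes and of $\mathcal N$. Let $L$ be the set of leader states. Steps of unobserved processes do not change the leader state.

**Definitions.** A *plan* is a finite path from the initial state of some $A\|B^n$ with $n>h$, divided into consecutive *parts*. A *rigid* part consists of one *row*. An *elastic* part consists of an *entry row*, a *middle*, and an *exit row*. Every row is divided into the same number $S$ of possibly empty *cells*, numbered $1,\dots,S$. We require the following.

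- **(P1)** Every process moves in every row, and at least $m$ times in every middle.
- **(P2)** Suppose one row directly follows another. If a process makes its last move of the earlier row in cell $s$, and its first move of the later row in cell $s'$, then $s'\le s$.
- **(P3)** Every cell is *closed*, meaning that it begins and ends in the same leader state, or it is a single step of an observed process.
- **(P4)** Every elastic part begins and ends with the same leader state and the same set of states of unobserved processes.
- **(P5)** The last part is elastic, every process has the same state at its two ends, and $\mathcal N$ visits an accepting state in it.

The *load* $a_p(i,s)$ of an unobserved process $p$ in cell $s$ of row $i$ is defined as follows.

- In a rigid part, it is the number of moves of $p$ in the cell, capped at $m$.
- In an entry row, it is 1 if the cell contains the first move of $p$ in the row, and 0 otherwise.
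- In an exit row, it is 1 if the cell contains the last move of $p$ in the row, and 0 otherwise.

The *value* of the plan is the optimum of
$$\min\sum_{s=1}^S\ell_s\quad\text{subject to}\quad y_p\ge0,\quad\sum_py_p=1,\quad\sum_py_p\,a_p(i,s)\le\ell_s\ \text{ for all }i,s .$$
The value is rational, it is at least 1 by (P1), and it depends only on the set of load vectors $a_p$.

### 4.2 From Runs to Plans and Back

Put $Z=|L|\,2^m$, $W=Z(m+2)+2$ and $S_0=2|L|^W$. A plan is *small* if it has at most $W$ rows and $S\le S_0$.

**Lemma 3 (Bounding Lemma).** *If $n>h$ and $b=\sigma(n)<\infty$, there is a small plan of value at most $(b+1)/(n-h)$.*

*Proof.* We use the following observation twice. A finite sequence over a set of size $z$ can be cut into at most $z$ stretches with equal ends and at most $z$ single steps. Indeed, jump to the last occurrence of the current element, advance by one step, and repeat.

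Take a $b$-fair run accepted by $\mathcal N$, and cut it into windows of $b+1$ steps. Choose two window boundaries that are at least $m+2$ windows apart, agree on the states of all processes and of $\mathcal N$, and have an accepting state between them. The stretch between them is the last part.

Apply the observation to the boundaries up to the start of this part. Here each boundary is labeled by the leader state and the set of states of unobserved processes. A resulting stretch of at least $m+2$ windows becomes an elastic part. Every other window becomes a rigid part. In each elastic part, the first and last windows are the entry and exit rows. There are at most $W$ rows, and (P1), (P4) and (P5) hold.

Next, label each offset $u\in\{0,\dots,b+1\}$ by the tuple of leader states reached after $u$ steps in each of the rows. The observation cuts the offsets into at most $S_0$ intervals. Cut all rows accordingly. This gives (P3).

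If a process moves last at offset $u$ of a row and first at offset $u'$ of the directly following row, it waits $b-u+u'$ steps. Hence $u'\le u$, which gives (P2).

Finally, set $y_p=1/(n-h)$, and let $\ell_s$ be the length of the $s$-th interval divided by $n-h$. This is a feasible solution. ∎

**Lemma 4 (Realization Lemma).** *If there is a plan of value $\lambda$, then $\lambda^*\le\lambda$.*

*Proof.* Let $(y,\ell)$ be an optimal solution. Fix $K\ge1$ and let $N$ grow. Terms $O(1)$ may depend on the plan and on $K$, but not on $N$. We construct a violating run with $N+O(1)$ processes in which every wait is at most $\lambda(1+2/K)N+O(1)$. Since $K$ is arbitrary, this suffices.

The unobserved processes of the new run are $O(1)$ *helpers*, which supply witnesses, and $N+O(1)$ *riders*. For every unobserved process $p$ of the plan and every $r\in\{1,\dots,K\}$, there is a *group* $(p,r)$ of $\lceil y_pN/K\rceil\le N/K+1$ riders. In a *group step*, all members take the same transition, in a fixed order. Such a step can be inserted directly after a helper has taken that transition, because the witness is still in place. At every boundary between parts, group $(p,r)$ will be in the state of $p$.

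**Construction.**

*1. Lists of group steps.* Consider an elastic part other than the last. By (P1), the local path of $p$ in this part contains a cycle of length at most $m$. For every large $R$, repeating the cycle yields a path with the same ends, the same set of transitions, and length between $R$ and $R+m-1$. Each group $(p,r)$ will follow this path.

We arrange the group steps in $R$ rounds, in each of which every group moves once. Surplus steps are accommodated by letting a group move twice in succession in some rounds. In the first round, the groups are sorted lexicographically by $(s,r)$, where $s$ is the cell of the first move of $p$ in the entry row. In the last round they are sorted in the same way, using the last move of $p$ in the exit row.

We pass from the first order to the last by swapping neighbors. The number of swaps and double steps is bounded independently of $R$. For large $R$, we can therefore keep them at least three rounds apart and away from the first and last rounds. The resulting list satisfies:

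$(*)$ Between consecutive steps of a group, one other group may move twice, and all others move at most once.

For the last part, the list repeats the order of the first round forever. Group $(p,r)$ cycles through the local path of $p$, which is closed by (P5).

*2. Helpers.* Repeat each elastic part once for every entry of its list. Call these repetitions and the rigid parts *segments*.

A *thread* chooses an unobserved process of the plan for each segment. It may change its choice only between two repetitions of the same elastic part, other than the last part. In that case, the new process must begin the part in the state in which the old one ends it. There are $O(1)$ threads. By (P4), any choice for one segment extends in both directions to a thread.

We create $K$ *teams*, each with one helper per thread. To *replay* a piece of the plan with some teams, execute its steps in order. The observed processes and $\mathcal N$ behave as in the plan. A step of an unobserved $p$ is taken by all helpers in these teams whose threads currently choose $p$. Each team represents every unobserved process of the plan, so all these steps have witnesses.

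*3. The run.* We go through the segments in order.

- A repetition of an elastic part is replayed with all teams, and the corresponding group step from the list is inserted. By (P4), the leader state is restored afterwards.
- A closed cell of a rigid part is replayed $K$ times, the $r$-th time with team $r$ alone. During the $r$-th replay, each group $(p,r)$ follows the local path of $p$ in the cell, with cycles deleted until at most $m$ transitions remain. At least one transition remains if $p$ moves in the cell.
- Any other cell of a rigid part is a single observed step, which is executed once.

By (P5), $\mathcal N$ accepts the trace of this run. Hence the run violates $\varphi$.

**Waiting times.** Divide the image of each row into $SK$ *slots* $(s,r)$, in lexicographic order. In a rigid part, slot $(s,r)$ is the $r$-th replay of cell $s$. A cell that is not closed occupies slot $(s,1)$ and leaves its other slots empty. For an entry or exit row, slot $(s,r)$ consists of those repetitions in the first or last round that serve groups with sorting key $(s,r)$.

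By the constraints of the linear program, slot $(s,r)$ has at most $\ell_sN/K+O(1)$ steps. Thus a row has at most $\lambda N+O(1)$ steps. Likewise, any $SK+1$ consecutive slots in directly consecutive rows have at most $\lambda(1+1/K)N+O(1)$ steps.

A rider of group $(p,r)$ moves in slot $(s,r)$ of row $i$ whenever $a_p(i,s)>0$. By (P2), its initial wait, its waits inside rigid parts, and its waits across part boundaries all lie within $SK+1$ consecutive slots. Inside an elastic part, $(*)$ bounds its waits by $(1+1/K)N+O(1)$.

Helpers and observed processes move in every repetition of an elastic part, and a repetition has at most $N/K+O(1)$ steps. A wait that touches a repetition is therefore contained in two repetitions, or in one repetition and one row. All other waits lie in rigid parts. There, a helper of team $r$ that represents $p$ moves in slot $(s,r)$ whenever $p$ moves in cell $s$. An observed process moves in slot $(s,1)$ whenever it moves in cell $s$. So (P2) confines these waits to $SK+1$ consecutive slots.

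As $\lambda\ge1$, all waits are at most $\lambda(1+2/K)N+O(1)$. ∎

**Lemma 5.** *The finite set of values of small plans is computable.*

The proof uses the abstraction of [6] and is given in Appendix A.

*Proof of Theorem 2.* If there is no small plan, then $\lambda^*=\infty$ by Lemma 3 and Theorem 1. Otherwise, let $\lambda$ be the least value of a small plan. Lemma 4 gives $\lambda^*\le\lambda$. Lemma 3 gives $\lambda\le(\sigma(n)+1)/(n-h)$ for all $n>h$, and hence $\lambda\le\lambda^*$. So $\lambda^*=\lambda$, which is rational and, by Lemma 5, computable.

For the last claim, let $e\ge d\ge1$. Template $A$ is an unguarded chain $a_1\to\dots\to a_d\to\mathit{fin}$. Template $B$ is a chain of $e$ transitions guarded by $\{a_1,\dots,a_d\}$. Both end in an unguarded self-loop, and $\varphi=\mathbf G\neg\mathit{fin}$.

In a $b$-fair run, every $B$-process must finish its chain before $A$ reaches $\mathit{fin}$, so $en\le db$. Conversely, if $en\le db$, all these steps fit into $d$ phases. Hence $\sigma(n)=\lceil en/d\rceil$ and $\lambda^*=e/d$. ∎

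**Corollary 3.** *Let $\beta(n)=\lfloor\lambda n\rfloor+c$ with rational $\lambda>1$ and integer $c$. For LTL\X, $\mathrm{PMCP}(\beta)$ is decidable if $c<0$. If $c\ge0$, it is decidable on the instances with $\lambda^*\neq\lambda$.*

*Proof.* The first claim follows from Corollary 2. For the second, the instance is negative if $\lambda^*<\lambda$. If $\lambda^*>\lambda$, only the finitely many systems with $n\le c/(\lambda^*-\lambda)$ can fail, and they can be model checked. ∎

## 5 Undecidability and Irrational Slopes

**Theorem 3 (Linear Bounds).** *Let $\lambda>1$ be rational, and let $\beta$ satisfy $\beta(n)\le\lambda n+O(1)$ and $\limsup\beta(n)/n=\lambda$. Then $\mathrm{PMCP}(\beta)$ is undecidable for Prompt-LTL\X. In particular, by Corollary 2, it is undecidable whether $\lambda^*<\lambda$.*

**Theorem 4 (Constant Slack).** *For every integer $c\ge1$, $\mathrm{PMCP}(n+c)$ is undecidable for specifications $\mathbf G\neg\mathit{fin}$, where $\mathit{fin}$ is a set of states of $A$.*

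**Theorem 5 (An Irrational Slope).** *There are a disjunctive system and a Prompt-LTL\X specification with $\lambda^*=(3+\sqrt5)/2$.*

All three theorems rest on one simulation lemma.

### 5.1 Simulating Programs with a Budget

**Definitions.** A *program* has a finite set $P$ of agent states with an initial state $p_0$, and finitely many locations. Among these are an initial location and a different, final one. It has finitely many instructions $I=(l,T,R,l')$, where $l,l'$ are locations, $l$ is not final, $T\subseteq P$, and $R\subseteq P\times\mathbb N\times P$ is finite.

The program runs with $n$ agents, initially in $p_0$, and a *budget* $s$. Executing $I$ leads from $l$ to $l'$ and requires some agent to be in $T$. Every agent then chooses a triple $(q,w,q')\in R$ that starts in its state, and moves to $q'$. The chosen *weights* $w$ must sum to at most $s$. The program *succeeds* if it can reach the final location.

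Unless we say otherwise, $T=P$, weights are 0, and agents that we do not mention keep their state. Omitting all triples for a state tests that this state is empty.

**Lemma 6 (Simulation Lemma).** *Given a program and $d\ge1$, one can construct $A$, $B$ and a Prompt-LTL\X formula $\varphi$ such that, for all $n\ge1$ and all $b$,*
$$A\|_bB^n\not\models\varphi\iff\text{the program succeeds with $n$ agents and budget }d(b-n).$$
*Given also $c\ge0$, one can achieve this equivalence for all $b\le n+c$ with $\varphi=\mathbf G\neg\mathit{fin}$.*

*Proof.* Both sides are false for $b<n$, so let $b\ge n$.

**Construction.** Let $e\in\{0,1\}$ denote a parity. Template $A$ has a *rest state* $(l,e)$ with an unguarded self-loop for every location $l$. For each instruction $I=(l,T,R,l')$, it has a chain
$$(l,e)\to(I,e,1)\to\dots\to(I,e,d)\to(l',1-e)$$
through $d$ *busy states*. The first transition is guarded by $T\times\{e\}$, and the others are unguarded.

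Template $B$ has states $(q,e)$ for $q\in P$, each with a self-loop guarded by the rest states of parity $e$. For each instruction $I$ and each of its triples $(q,w,q')$, it has a chain of $d+w$ transitions from $(q,e)$ to $(q',1-e)$ through fresh states. These transitions are guarded by $\{(I,e,1),\dots,(I,e,d)\}$.

Both templates start with parity 0, in the initial location and in $p_0$, respectively. Let $\mathit{fin}$ be the set of rest states of the final location. Reading sets of states as disjunctions, put
$$\varphi=\mathbf G\neg\mathit{fin}\ \vee\ \mathbf F\bigl(\mathit{busy}\wedge(\mathit{busy}\ \mathbf U\ (\mathit{rest}\wedge\mathbf F_{\mathbf p}\,\mathit{busy}))\bigr).$$
A run violates $\varphi$ with bound $k$ iff it reaches $\mathit{fin}$ and every rest that follows a busy state lasts at least $k+1$ positions.

**From runs to executions.** Take a $b$-fair run that violates $\varphi$ with bound $b+1$. Every $B$-process moves during every rest that follows a busy state. During a rest of parity $e$, the only enabled transitions of $B$ are the self-loops on $P\times\{e\}$. So all $B$-processes are in $P\times\{e\}$ throughout such a rest. This also holds for the initial rest.

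Between two rests, each $B$-process therefore traverses exactly one chain of the current instruction. At most $b$ steps of $B$-processes occur while $A$ is in any one busy state. Hence $\sum(d+w)\le db$, that is, $\sum w\le d(b-n)$. We obtain a successful execution.

**From executions to runs.** Given $k$, simulate each rest by $k+1$ phases, and the final rest by infinitely many. Simulate each instruction by $d$ phases. These provide $d$ steps for every $B$-process and room for $d(b-n)$ further steps. The run is $b$-fair and violates $\varphi$ with bound $k$.

**The case $b\le n+c$.** Replace each non-final rest state by an unguarded chain of $c+1$ rest states without self-loops. Instructions enter this chain at its first state and leave it from its last.

A window of $b+1$ steps contains at most $c+1$ moves of $A$. Entering, traversing and leaving a rest takes $c+2$ moves of $A$. This interval therefore contains a whole window, so every $B$-process moves during the rest. Both directions now work as before with $\varphi=\mathbf G\neg\mathit{fin}$, using $c+1$ phases for each non-final rest. ∎

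### 5.2 The Reductions

*Proof of Theorem 4.* Take $d=1$, so that the budget is $c$. We simulate a two-counter machine [14] with agent states $\mathit{pool}$ (initial), $1$, $2$ and $\mathit{new}$. The value of counter $i$ is the number of agents in state $i$.

Two instructions transfer exactly one agent from $q$ to $q'$. The first additionally offers the triple $(q,c,\mathit{new})$, which at most one agent can use. The second has $T=\{\mathit{new}\}$ and sends the agents in $\mathit{new}$ to $q'$.

Transfers from and to $\mathit{pool}$ implement increments and decrements, and zero tests are available directly. The program thus succeeds for some $n$ iff the machine halts. Apply Lemma 6. ∎

*Proof of Theorem 3.* Consider probabilistic automata with state set $V$, an initial state, one accepting state $f$, and stochastic matrices $M_a$ with entries in $\{0,\frac12,1\}$. It is undecidable whether some word is accepted with probability greater than $\frac12$ ([5]; see [15, Theorem 1]). As in [3], we view a distribution as a large population.

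Choose $d$ such that $D=d(\lambda-1)$ is an integer with $D\ge2$. Choose an integer $C\ge0$ such that $d(\beta(n)-n)\le Dn+C$ for all $n$.

**Linear tests.** The first instruction sends each agent either to the initial state of the automaton or to a state $\mathit{ballast}$, which it never leaves. The agents outside $\mathit{ballast}$ are *active*. Let $x_q$ be the number of agents in state $q$.

Given integers $a_q\in[-2,2]$ for the active states, the *test* $\sum a_qx_q<0$ is the following instruction. It has $T=\{\mathit{ballast}\}$ and changes no states. It charges $D+a_q$ to an agent in $q$, and $D+C+1$ to a ballast agent. With $j$ ballast agents, its total weight is
$$Dn+\sum_qa_qx_q+(C+1)j.\tag{1}$$
If it can be executed with budget $d(\beta(n)-n)$, then $j\ge1$, and hence indeed $\sum a_qx_q<0$.

**The program.** We add a sink state $\bot$ and states $(u,v)\in V\times(V\cup\{\bot\})$. The program repeatedly chooses a letter $a$ and does the following.

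1. Each agent in a state $u\in V$ moves to some $(u,v)$. Write $z_{uv}$ for the number of agents there, and $z_u=\sum_vz_{uv}$, where the sum includes $v=\bot$.
2. For each pair $u,v\in V$, the program either checks $z_{uv}=0$ or performs the test $2z_{uv}-2M_a(u,v)z_u<0$.
3. Each agent in $(u,v)$ moves to $v$.

Between iterations, it may enter the final location by testing that there are fewer active agents outside $f$ than in $f$.

**Correctness.** Suppose the program succeeds with budget $d(\beta(n)-n)$. By induction, the fraction of active agents in each $v\in V$ never exceeds the probability of $v$ after the letters chosen so far. The last test thus yields a word accepted with probability greater than $\frac12$.

Conversely, let $w$ be accepted with probability $\pi>\frac12$. Choose a rational $\theta\in(0,1)$ with $\theta^{|w|}\pi>\frac12$. While reading $w$, use $z_{uv}=\theta M_a(u,v)z_u$ for $v\in V$, and send the remaining agents to $\bot$. For a suitable number $n_0$ of active agents, all these quantities are integers. Each $z_{uv}$ is zero or satisfies its strict inequality, so every test we need has left-hand side at most $-1$.

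For $n=rn_0+j$ with $r\ge1$ and $1\le j\le n_0$, use $r$ copies of this execution and $j$ ballast agents. By (1), each test has weight at most
$$Dn-r+(C+1)n_0\le(D-1/n_0)\,n+(C+1)n_0+1 .$$
Since $\limsup d(\beta(n)-n)/n=D$, this is within the budget for some $n$.

So the program succeeds for some $n$ with budget $d(\beta(n)-n)$ iff the automaton accepts some word with probability greater than $\frac12$. Apply Lemma 6. ∎

Theorem 5 is proved in Appendix B, using a program with four agent states that follows the Fibonacci recurrence.

## 6 Round-Robin Scheduling

**Theorem 6 (Round Robin).** *$\mathrm{PMCP}(n)$ is PSPACE-complete for Prompt-LTL\X. Hardness holds for specifications $\mathbf G\neg\mathit{fin}$.*

In an $n$-fair run, every window of $n+1$ steps contains each process exactly once. The processes thus move in *rounds*, in an arbitrary but fixed order. Round $t$ leads from *time* $t$ to time $t+1$.

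We first reduce violations to finite certificates. We then show how to find a certificate without storing the order of the processes.

### 6.1 Certificates

Let $\mathcal N$ be the standard Büchi automaton for $\neg\varphi^c$. Its states have polynomial size, and its transitions can be checked in polynomial time [17]. We color rounds, and each letter of the trace inherits the color of its round. Let $z(t)$ consist of the states of all processes and of $\mathcal N$ at time $t$.

A *certificate* is a round-robin path of $H$ colored rounds from the initial state, with a run of $\mathcal N$ on its colored trace, such that:

- **(C1)** Some block starts at a time $t_0<H$ with $z(t_0)=z(H)$. Rounds $t_0$ and $H-1$ have different colors, and $\mathcal N$ visits an accepting state between $t_0$ and $H$.
- **(C2)** Every block, taken with its two end times, contains times $t<t'$ with $z(t)=z(t')$.

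This adapts the pumpable paths of [12].

**Lemma 7.** *$A\|_nB^n\not\models\varphi$ iff $A\|B^n$ has a certificate.*

*Proof.* A coloring of the trace induces a coloring of the run, in which each position gets the color of the trace letter it repeats. The two colorings agree on $\varphi^c$. In an $n$-fair run, each trace letter is repeated at most $n+1$ times.

Given a certificate and $k\ge1$, unroll the loop of (C1), and traverse each loop of (C2) $k$ times. We get an $n$-fair run with a coloring that violates $\varphi^c$ and has blocks of length at least $k$. By Lemma 1, the run violates $\varphi$ with bound $k$.

Conversely, let $Y$ be the number of possible values of $z(t)$, and let $k=Y(h+1)(n+1)$. Take an $n$-fair run that violates $\varphi$ with bound $2k$, and change color every $Y$ rounds. The induced blocks have length at most $k$. By Lemma 1, $\mathcal N$ has an accepting run on the colored trace. The pigeonhole principle gives (C2). Applied to the starting times of the blocks of one color, it also gives (C1). ∎

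To check the equalities in (C1) and (C2), give every process two registers, one for each condition. Each round carries flags that order all processes to store their state in a register before the round, or to compare it with a register afterwards. Two registers suffice, since the loops of (C2) do not overlap.

We obtain polynomially many *extended states* and, for each round $t$, a transition relation $\delta_t$ determined by its flags. Guards still refer to the current state only.

### 6.2 Eliminating the Order

Divide the order of the processes into at most $2h+3$ *sections*. Each observed process forms a section, and so does each maximal nonempty interval of unobserved processes.

Let $U_j(t)$ be the set of extended states of section $j$ at time $t$. When a member of section $j$ moves in round $t$, the states occupied outside its section are
$$C_j(t)=\bigcup_{i<j}U_i(t+1)\ \cup\ \bigcup_{i>j}U_i(t).$$
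Once all sets $U_j(t)$ are fixed, the sections can therefore be treated independently. Fix an unobserved section and drop the index $j$.

**Definitions.** A *local path* $\pi$ passes through states $\pi(t)\in U(t)$ for $0\le t\le H$, using a transition of $\delta_t$ in round $t$. A *realization* is a list $\pi_1,\dots,\pi_r$ of local paths with two properties. First, $U(t)=\{\pi_1(t),\dots,\pi_r(t)\}$ for all $t$. Second, the guard used by $\pi_i$ in round $t$ meets
$$C(t)\ \cup\ \{\pi_l(t+1):l<i\}\ \cup\ \{\pi_l(t):l>i\}.\tag{2}$$
A *left realization* is defined in the same way, with the last set in (2) enlarged to $U(t)$. For a *right realization*, the middle set is enlarged to $U(t+1)$ instead.

**Lemma 8.** *A realization exists iff a left and a right realization exist.*

*Proof.* A realization is both a left and a right realization. Conversely, put a left realization in front of a right one. In round $t$, each member of the first list moves while the second list still occupies all of $U(t)$. Each member of the second list moves when the first already occupies all of $U(t+1)$. ∎

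The one-sided problems are least fixed points. Introduce *facts* $\mathrm{in}(t,q)$ and $\mathrm{out}(t,q)$ for $q\in U(t)$. The facts $\mathrm{in}(0,q)$ and $\mathrm{out}(H,q)$ are axioms. A transition $(q,G,q')\in\delta_t$ with $q\in U(t)$ and $q'\in U(t+1)$ gives the rules
$$\mathrm{in}(t,q)\vdash\mathrm{in}(t+1,q'),\qquad\mathrm{out}(t+1,q')\vdash\mathrm{out}(t,q).$$
In the *left system*, these rules may be used if $G$ meets $C(t)\cup U(t)$. They may also be used with the additional premises $\mathrm{in}(t+1,g)$ and $\mathrm{out}(t+1,g)$, for some $g\in U(t+1)$ that satisfies $G$.

In the *right system*, they may be used if $G$ meets $C(t)\cup U(t+1)$. They may also be used with the additional premises $\mathrm{in}(t,g)$ and $\mathrm{out}(t,g)$, for some $g\in U(t)$ that satisfies $G$.

**Lemma 9.** *A left (right) realization exists iff all facts are derivable in the left (right) system.*

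*Proof.* Given a left realization, induction on $i$ shows that all facts along $\pi_i$ are derivable. These are all the facts.

Conversely, follow a derivation and build a list, starting with the empty one. Call a transition of round $t$ *permitted* if its guard meets $C(t)\cup U(t)$, or is satisfied by $\pi(t+1)$ for some $\pi$ already in the list. We maintain three invariants.

- If $\mathrm{in}(t,q)$ has been derived, permitted transitions lead from time 0 to $q$ at time $t$.
- If $\mathrm{out}(t,q)$ has been derived, permitted transitions lead from $q$ at time $t$ to time $H$.
- If both have been derived, some path in the list passes through $q$ at time $t$.

By the third invariant, every rule application uses a permitted transition. This preserves the first two. When the second fact for a pair $(t,q)$ is obtained, we append the concatenation of the two paths to the list. This restores the third. The final list is a left realization.

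The right case is symmetric, with paths added at the front. ∎

*Proof of Theorem 6.* We search for a certificate nondeterministically. First guess the arrangement of the sections, with at least one $B$-process. Then guess, round by round, the color, the flags, the sets $U_j(t+1)$, and the moves of the observed processes and of $\mathcal N$. With the registers, and two stored states of $\mathcal N$, conditions (C1) and (C2) can be checked in polynomial space. The guards of observed processes are checked against $C_j(t)$.

By Lemmas 8 and 9, it remains to verify that all facts are derivable, for each unobserved section and both systems. We guess local orders, as one does for two-way alternating automata (cf. [8]).

In round $t$, guess a linear order on the facts of times $t$ and $t+1$. It must agree with the previous round's order on the facts of time $t$. Check that every fact $\mathrm{in}(t+1,\cdot)$ and $\mathrm{out}(t,\cdot)$ follows by a rule of round $t$ from facts that are earlier in this order.

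A derivation supplies such orders. Conversely, two linear orders that agree on the intersection of their domains have a common linear extension. By induction on $t$, the guessed orders extend to one order on all facts, and this order is a derivation. Savitch's theorem now gives the upper bound.

For hardness, we reduce from the intersection problem for deterministic finite automata [11]. A program with all weights 0 lets each agent choose one of the automata. It then feeds a common word to all agents. Finally it checks, with one instruction per automaton, that some agent is in an accepting state of that automaton. The program succeeds for some $n$ iff the intersection is nonempty. Lemma 6, with $d=1$ and $c=0$, turns it into a system of polynomial size. ∎

Theorems 3, 4 and 6 give the classification announced in the abstract.

**Corollary 4.** *Let $\lambda\ge1$ be rational and $c$ an integer. For disjunctive systems and Prompt-LTL\X, $\mathrm{PMCP}(\lfloor\lambda n\rfloor+c)$ is decidable iff $\lambda=1$ and $c\le0$.*

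## 7 Conclusions

We have studied the least fairness bound under which a disjunctive system violates its specification. For LTL\X, its linear term can be computed exactly, although it is undecidable whether the bound is ever at most $n+1$. For Prompt-LTL\X, even the linear term cannot be compared with a given rational number above 1. Among the affine bounds of Corollary 4, round robin is the only non-vacuous one for which promptness is decidable.

One entry of Table 1 remains incomplete: LTL\X under the bound $\lfloor\lambda n\rfloor+c$ with $\lambda>1$ and $c\ge0$, on instances whose critical slope is exactly $\lambda$. We also leave open bounds such as $n+\lfloor\sqrt n\rfloor$, and the corresponding questions for conjunctive and token-passing systems.

## A Full Proof of Lemma 5

A small plan has one of finitely many layouts, given by $S$ and the sequence of rigid and elastic parts. Fix a layout, and call its cells and middles *pieces*.

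Each process keeps a *record* containing its current state. For every piece begun so far, the record also contains the state of the process at the beginning of the piece and its number of moves in the piece, capped at $m+1$.

The *leader record* consists of the records of the observed processes, the current state of $\mathcal N$, the states of $\mathcal N$ at the beginnings of the pieces, and a bit indicating a visit to an accepting state in the last part.

There are finitely many records. Conditions (P1)–(P5) and the set of load vectors are determined by the final leader record and the *set* $X$ of final records of unobserved processes.

It therefore suffices to compute the reachable pairs of a leader record and a nonempty set $X$. We explore the finite graph on these pairs that has the following edges.

1. Begin the next piece, and update all records accordingly.
2. Let an observed process move, provided its guard is satisfied by another observed process or by a record in $X$. The automaton $\mathcal N$ advances as well.
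3. For a transition that turns $\rho\in X$ into $\rho'$, pass to $X\cup\{\rho'\}$, provided the guard is satisfied by an observed process or by a record in $X$.
4. For such a transition, pass to $(X\setminus\{\rho\})\cup\{\rho'\}$, provided the guard is satisfied by an observed process or by a record in $X\setminus\{\rho\}$.

Every concrete path maps to a path in this graph. A step of an unobserved process gives an edge of type 3 if another unobserved process has the same record, and of type 4 otherwise.

Conversely, every path in the graph from the initial pair is realized by a concrete path, by induction on its length. Given a concrete path for a prefix, add one copy of each unobserved process as in Lemma 2. This leaves the pair unchanged, and every record in $X$ is now held at least twice. Edges of types 1 and 2 can be taken directly. For type 3, move one process with record $\rho$. For type 4, move all of them.

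We thus obtain all sets of load vectors of small plans, and solve their linear programs. ∎

## B Full Proof of Theorem 5

Agent states are pairs of bits, and the initial state is $(1,0)$. The initial location has a looping instruction with the triples
$$\bigl((u,v),\ w+(1-u)+(1-v),\ (v,w)\bigr),\qquad u,v,w\in\{0,1\}.$$
A second instruction leads to the final location. Its only triple is $((1,1),0,(1,1))$.

Consider $n$ agents and a budget $s\ge0$, and put $\theta=2-s/n$. Let $x_0=1$ and $x_1=0$, and let $x_{t+1}$ be the fraction of agents that choose $w=1$ in the $t$-th iteration. The budget constraint is exactly
$$x_{t+1}\le x_t+x_{t-1}-\theta .$$
The program succeeds iff $x_t=x_{t+1}=1$ can be achieved for some $t$. Let $\gamma=(1+\sqrt5)/2$, so that $\gamma^2=\gamma+1$, and put $\theta^*=\gamma^{-2}$.

**Case 1: $\theta\ge\theta^*$.** Let $\Phi_t=\gamma(x_{t+1}-\theta)+(x_t-\theta)$. The constraint gives $\Phi_{t+1}\le\gamma\Phi_t$, and $\Phi_0=1-\gamma^2\theta\le0$. Hence $\Phi_t\le\Phi_0$ for all $t$. Success would give $\Phi_t=\gamma^2-\gamma^2\theta>\Phi_0$, so the program does not succeed.

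**Case 2: $\theta<\theta^*$.** Put $x_{t+1}=\min(1,\ x_t+x_{t-1}-\theta)$. All these numbers are multiples of $1/n$. Compare them with
$$x_t^*=\theta^*+(1-\theta^*)(-\gamma)^{-t}\in[0,1].$$
This sequence starts with $1,0$ and satisfies $x^*_{t+1}=x^*_t+x^*_{t-1}-\theta^*$. By induction, $x_t\ge x_t^*\ge0$, so the agents can realize our choices.

As long as $x_{t+1}<1$, the difference $x_{t+1}-x^*_{t+1}$ exceeds $x_t-x_t^*$ by at least $\theta^*-\theta$. Hence $x_t=1$ for some $t\ge2$. Then $x_{t+1}\ge\min(1,1-\theta)\ge\theta$, because $\theta<\frac12$. It follows that $x_{t+2}=x_{t+3}=1$, and the program succeeds.

Thus the program succeeds iff $s/n>2-\theta^*=\gamma$. Lemma 6 with $d=1$ yields a system that violates its specification iff $b>(1+\gamma)n$. Its critical slope is $1+\gamma=(3+\sqrt5)/2$. ∎
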